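# THE SMALLEST SETS OF JACOBIAN MINORS THAT FORCE UNIVALENCE ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

We determine the smallest sets of minors of the Jacobian whose nonvanishing, with no condition on signs, makes a $C^1$ map one-to-one on every polyhedron with prescribed facet normals. A minor is specified by a column space and a row space. We show that every nonzero subspace cut out by the normals must occur as a column space. A set with exactly one minor for each such subspace suffices if and only if the row spaces are nested whenever the column spaces are. On rectangles in $\mathbb R^n$, therefore, $2^n-1$ minors are needed, and the principal minors are one admissible choice among many. Sufficiency follows from a Rolle theorem for vector-valued maps, proved by a degree argument. Necessity follows from an explicit construction. We also give an application to nonlinear complementarity problems.

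*Key words.* Global univalence, Jacobian minor, degree, polyhedron, Rolle theorem, complementarity problem.

**1. Introduction.** Given $Q\subseteq\mathbb R^n$ and a continuously differentiable map $F:Q\to\mathbb R^n$, the global univalence problem asks for conditions on the Jacobian $F'(x)$ under which $F$ is one-to-one. It is closely tied to complementarity, since two solutions of a complementarity problem with the same support solve the same square system of equations.

Samuelson 1953 proposed the nonvanishing of the $n$ leading principal minors as such a condition. Gale and Nikaido 1965 gave a counterexample. They proved univalence on rectangles when $F'(x)$ is a **P**-matrix and, in the plane, when no principal minor vanishes. Other sign patterns were treated later: **N**-matrices by Inada 1971, and almost **P**- and almost **N**-matrices by Olech, Parthasarathy and Ravindran 1990, 1991. Garcia and Zangwill 1979 and Mas-Colell 1979 showed that the proper principal minors need only be positive on the boundary, and Mas-Colell passed from rectangles to polytopes. See Parthasarathy 1983 for an account. Criteria of a different kind use averages of Jacobians (see Feliu, Müller and Regensburger 2019), but averaging does not preserve the nonvanishing of minors.

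The same sign patterns occur in the linear complementarity problem. Gowda 1993 used degree theory to count the solutions for **N**-matrices and negative almost **N**-matrices, and pointed to the role of such matrices in univalence. Mohan, Parthasarathy and Sridhar 1994 went on to matrices of exact order $k$. In this literature the principal minors are taken as given, and each sign pattern is analyzed separately.

In this paper we return to the question behind Samuelson's proposal: *which minors must be kept away from zero?* We allow arbitrary minors, arbitrary signs and arbitrary polyhedra. Fix a finite spanning set $H$ of facet normals, and call a subspace a *flat* if it is the orthogonal complement of a subset of $H$. Our main result (Theorem 4) concerns finite sets of minors whose nonvanishing at every point implies univalence, for all $C^1$ maps on all polyhedra with normals in $H$.

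(i) Such a set has, for each nonzero flat $L$, a minor with column space $L$.

(ii) A set consisting of one minor for each nonzero flat $L$, with row space $\mathcal R(L)$, is such a set if and only if $K\subseteq L$ implies $\mathcal R(K)\subseteq\mathcal R(L)$.

For rectangles and ordinary minors, this says that one must choose a set of rows for every nonempty set of columns, and that the choice works exactly when it preserves inclusion. We do not classify the sets with more minors than the minimum. Also, our smoothness assumption is stronger than the differentiability assumed by Gale and Nikaido, and our conditions, unlike those of Mas-Colell, are imposed at all points.

Sufficiency is proved in §3. As in Gale and Nikaido 1965, we move through the domain in directions along which a linear functional of $F$ increases. The functional is not known in advance. We find it by a degree argument, which rests on the fact that the unusable functionals form a connected set. The counterexamples are constructed in §4, the characterization is in §5, and §6 deals with complementarity problems.

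Regarding notation, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\Pi_P$ is the orthogonal projection onto a subspace $P$, and $\alpha^+=\max\{\alpha,0\}$. A map is $C^1$ on $Q$ if it is $C^1$ on an open set containing $Q$. Faces of polytopes are nonempty and include the polytope itself. We write $\Phi\prec\Psi$ when $\Phi$ is a facet of $\Psi$, and $\partial\Psi$ for the relative boundary of $\Psi$.

**2. Flats, minors and degree.** In this section we fix the terminology and prove the topological lemma that we need.

FLATS AND POLYHEDRA. Throughout, $H$ is a finite set of nonzero vectors spanning $\mathbb R^n$. A *flat* is a subspace $H_0^\perp$ with $H_0\subseteq H$. In particular, $\mathbb R^n$ is a flat. Let $\mathscr L$ be the set of nonzero flats, and for $u\ne0$ let $L(u)$ be the smallest flat containing $u$.

An *$H$-polyhedron* is a set with nonempty interior of the form
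$$Q=\{x:\ h^Tx\in I_h\text{ for all }h\in H\},$$
where the $I_h$ are intervals, not necessarily closed or bounded. A compact one is an *$H$-polytope*. Every polyhedron with nonempty interior is an $H$-polyhedron for some $H$. When $H$ is the standard basis, the $H$-polyhedra are the rectangles and the flats are the coordinate subspaces.

MINORS. A *minor* is a pair $(T,P)$ of subspaces of $\mathbb R^n$ of the same positive dimension. We call $T$ its *column space* and $P$ its *row space*. Using the same letters for matrices whose columns are bases, the value of the minor at a matrix $M$ is $\det(P^TMT)$. Regardless of the bases, this value is nonzero exactly when $\Pi_PMu\neq0$ for all nonzero $u\in T$. Coordinate subspaces give the ordinary minors.

A finite set $\mathscr M$ of minors *forces univalence* if a $C^1$ map $F$ on an $H$-polyhedron $Q$ is one-to-one whenever every member of $\mathscr M$ is nonzero at $F'(x)$ for every $x\in Q$.

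A *system* $\mathcal R$ assigns to each $L\in\mathscr L$ a subspace $\mathcal R(L)$ of the same dimension. Its minors are the pairs $(L,\mathcal R(L))$. It is *nested* if
$$K\subseteq L\quad\Longrightarrow\quad\mathcal R(K)\subseteq\mathcal R(L)\qquad(K,L\in\mathscr L).\tag{1}$$

DEGREE MODULO TWO. All chains are singular chains with coefficients in $\mathbb Z_2$. We use the following standard facts (Bredon 1993, Chapters IV and VI).

(a) (Alexander duality). If $E$ is a nonempty, compact, connected, proper subset of the sphere $S^d$, $d\ge1$, then the reduced homology group $\tilde H_{d-1}(S^d\setminus E)$ is zero.

(b) Chains $c$ in $Y$ and $c'$ in $Y'$ have a natural bilinear cross product $c\times c'$ in $Y\times Y'$, with $\partial(c\times c')=\partial c\times c'+c\times\partial c'$.

(c) If $\Psi$ is a polytope of dimension $d$, then $H_d(\Psi,\partial\Psi)=\mathbb Z_2$. We say that a chain representing the nonzero class has *degree one*. The simplices of such a chain cover the relative interior of $\Psi$.

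The next lemma is an acyclic carrier argument in the spirit of the Knaster–Kuratowski–Mazurkiewicz lemma. For a point $w$ of a polytope $\Delta$, let $\Phi(w)$ be the smallest face containing $w$.

LEMMA 1. *Let $\Delta$ be a polytope. For each face $\Phi$, let $Y_\Phi\subseteq\mathbb R^n$ be nonempty. Suppose that $Y_\Phi\subseteq Y_\Psi$ when $\Phi\subseteq\Psi$, and that $\tilde H_{\dim\Phi-1}(Y_\Phi)=0$ when $\dim\Phi\geq1$. Then there is a compact subset $Z$ of*
$$X=\{(\ell,w):\ w\in\Delta,\ \ell\in Y_{\Phi(w)}\}$$
*with the following property. Every continuous map $\theta:Z\to\Delta$ satisfying $\theta(\ell,w)\in\Phi(w)$ takes every value in the relative interior of $\Delta$.*

PROOF. We first choose chains $c_\Phi$ in $Y_\Phi$, of dimension $\dim\Phi$, such that
$$\partial c_\Phi=\sum_{\Phi'\prec\Phi}c_{\Phi'}.\tag{2}$$
For a vertex $\Phi$, let $c_\Phi$ be a point of $Y_\Phi$. Now let $\dim\Phi\ge1$, and suppose that the chains have been chosen for faces of smaller dimension. An edge has two vertices, and a face of codimension two lies in exactly two facets. So the right side of (2) is a reduced cycle in $Y_\Phi$. By hypothesis it is a boundary, and this gives $c_\Phi$.

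Let $\hat\Phi$ be the barycenter of $\Phi$. Define $d(\Phi,\Psi)$ as the sum of the affine simplices $[\hat\Phi_0,\dots,\hat\Phi_r]$ over all sequences $\Phi=\Phi_0\prec\dots\prec\Phi_r=\Psi$. This sum is zero if $\Phi\not\subseteq\Psi$. In its boundary, the terms that omit an intermediate vertex cancel in pairs. Hence
$$\partial d(\Phi,\Psi)=\sum_{\Phi\prec\Phi''}d(\Phi'',\Psi)+\sum_{\Psi'\prec\Psi}d(\Phi,\Psi').\tag{3}$$

Every point $w$ on a simplex of $d(\Phi,\Psi)$ satisfies $\Phi\subseteq\Phi(w)\subseteq\Psi$. Therefore
$$\xi_\Psi:=\sum_{\Phi\subseteq\Psi}c_\Phi\times d(\Phi,\Psi)$$
is a chain of dimension $\dim\Psi$ in $\{(\ell,w)\in X: w\in\Psi\}$. When $\partial\xi_\Psi$ is expanded by (b), the terms coming from (2) cancel those coming from the first sum in (3). Thus
$$\partial\xi_\Psi=\sum_{\Psi'\prec\Psi}\xi_{\Psi'}.\tag{4}$$
Let $Z$ be the union of the images of the simplices of all the $\xi_\Psi$.

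Given $\theta$, the chain $\theta_\#\xi_\Psi$ lies in $\Psi$, and by (4) its boundary lies in $\partial\Psi$. We show by induction that it has degree one. This is clear for a vertex. Let $d=\dim\Psi\ge1$, fix a facet $\Psi'$, and let $B$ be the union of the other facets. By (4), the boundary homomorphism
$$H_d(\Psi,\partial\Psi)\to H_{d-1}(\partial\Psi,B)\cong H_{d-1}(\Psi',\partial\Psi')$$
sends the class of $\theta_\#\xi_\Psi$ to that of $\theta_\#\xi_{\Psi'}$, which is nonzero. This completes the induction. The lemma follows from (c) with $\Psi=\Delta$. □

**3. A Rolle theorem for nested systems.** Let $a\ne b$ be points of an $H$-polyhedron $Q$. Define
$$C=\{u:\ \operatorname{sgn}h^Tu\in\{0,\operatorname{sgn}h^T(b-a)\}\text{ for all }h\in H\},\qquad D=(a+C)\cap(b-C).\tag{5}$$
The set $C$ is a polyhedral cone with $b-a$ in its relative interior. For $x\in D$ and $h\in H$, the number $h^Tx$ lies between $h^Ta$ and $h^Tb$. So $D$ is a compact convex subset of $Q$. When $Q$ is a rectangle, $D$ is the box with opposite corners $a$ and $b$.

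THEOREM 1. *Let $\mathcal R$ be a nested system and let $F$ be $C^1$ on $D$. Suppose that*
$$F'(x)u\notin\mathcal R(L(u))^\perp\qquad\text{for all }x\in D\text{ and }0\ne u\in C.\tag{6}$$
*Then there exist $\ell\in\mathcal R(L(b-a))$ and a polygonal path in $D$ from $a$ to $b$ along which $\ell^TF$ is strictly increasing. In particular, $F(b)-F(a)\notin\mathcal R(L(b-a))^\perp$.*

For $n=1$ the last assertion is Rolle's theorem. For a rectangle with $a<b$ and $\mathcal R(L)=L$, condition (6) says that no principal submatrix of $F'(x)$ has a nonzero nonnegative null vector.

We need some preparation. Since $H$ spans $\mathbb R^n$, the vector $\sum_h(\operatorname{sgn}h^T(b-a))h$ has positive inner product with every nonzero element of $C$. Let $\varphi$ be its multiple with $\varphi^T(b-a)=1$. Then
$$\Delta=\{u\in C:\varphi^Tu=1\}$$
is a polytope with $b-a$ in its relative interior.

The linear span of a face $\Phi$ of $\Delta$ is the flat $L(w)$, where $w$ is any point in the relative interior of $\Phi$. Put $\mathcal R_\Phi=\mathcal R(\operatorname{span}\Phi)$. The unit sphere $\Sigma_\Phi$ of $\mathcal R_\Phi$ has dimension $\dim\Phi$. Define
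$$Y_\Phi=\{\ell\in\Sigma_\Phi:\ \text{for each }x\in D\text{ there is a vertex }p\text{ of }\Phi\text{ with }\ell^TF'(x)p>0\}.\tag{7}$$

LEMMA 2. *Under the assumptions of Theorem 1, the sets $Y_\Phi$ satisfy the hypotheses of Lemma 1.*

PROOF. By (1), $Y_\Phi\subseteq Y_\Psi$ when $\Phi\subseteq\Psi$. The complement of $Y_\Phi$ in $\Sigma_\Phi$ is $E=\bigcup_{x\in D}E(x)$, where
$$E(x)=\{\ell\in\Sigma_\Phi:\ \ell^TF'(x)p\le0\text{ for all vertices }p\text{ of }\Phi\}.$$
The set $E$ is compact because $D$ is. We claim that it is nonempty and connected.

For $u\in\Phi$ we have $\mathcal R(L(u))\subseteq\mathcal R_\Phi$. So by (6), the compact convex set $\Pi_{\mathcal R_\Phi}F'(x)\Phi$ does not contain zero. By separation, there is $\ell_x\in\Sigma_\Phi$ with $\ell_x^TF'(x)p<0$ for all vertices $p$ of $\Phi$.

If $\ell\in E(x)$, then all points of the segment from $\ell$ to $\ell_x$, except possibly $\ell$, satisfy these strict inequalities. The segment therefore misses zero, and its normalization lies in $E(x)$. Thus $E(x)$ is nonempty and connected. Moreover, $\ell_x\in E(x')$ for all $x'\in D$ near $x$. Hence the component of $E$ containing $E(x)$ is a locally constant function of $x$. Since $D$ is connected, the claim follows.

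If $\Phi$ is a vertex, then $\Sigma_\Phi$ has two points and $E$ is one of them. So $Y_\Phi\neq\varnothing$ for vertices, and hence for all faces. For $\dim\Phi\geq1$, Alexander duality now gives $\tilde H_{\dim\Phi-1}(Y_\Phi)=0$. □

PROOF OF THEOREM 1. Let $Z$ be the compact set given by Lemmas 1 and 2. For a vertex $p$ of $\Delta$, let $\beta_p(w)$ be the distance from $w\in\Delta$ to the union of the faces not containing $p$. (If $\Delta$ is a point, put $\beta_p=1$.) This function is continuous, and it is positive exactly when $p\in\Phi(w)$.

For $(\ell,w)\in Z$ and $x\in D$, define
$$V(\ell,w,x)=\frac{\sum_p\beta_p(w)\,(\ell^TF'(x)p)^+\,p}{\sum_p\beta_p(w)\,(\ell^TF'(x)p)^+},$$
where $p$ runs over the vertices of $\Delta$. Since $\ell\in Y_{\Phi(w)}$, the denominator is positive. So $V$ is continuous, and
$$V(\ell,w,x)\in\Phi(w),\qquad \ell^TF'(x)V(\ell,w,x)>0.$$
By compactness, there is a positive integer $m$ such that
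$$\ell^TF'(x')V(\ell,w,x)>0\tag{8}$$
for all $(\ell,w)\in Z$ and all $x,x'\in D$ with $\|x'-x\|\le\max_p\|p\|/m$.

Let $\pi$ be the nearest point projection onto $D$. For $(\ell,w)\in Z$, put
$$x_0=a,\qquad x_{i+1}=x_i+\tfrac1m V(\ell,w,\pi(x_i))\quad(0\le i<m),\qquad\theta(\ell,w)=x_m-a.$$
The map $\theta$ is continuous. Its value is an average of points of $\Phi(w)$, and so belongs to $\Phi(w)$. By Lemma 1, $\theta(\ell,w)=b-a$ for some $(\ell,w)\in Z$.

For this pair, $x_m=b$. All the steps lie in $C$, so $x_i-a\in C$ and $b-x_i\in C$. Thus $x_i\in D$ and $\pi(x_i)=x_i$ for every $i$. By (8), $\ell^TF$ is strictly increasing on each segment $[x_i,x_{i+1}]$. Finally, $\ell\in\mathcal R_\Delta=\mathcal R(L(b-a))$. □

We now deduce univalence, in a quantitative form. Given $\mathcal R$, $F$ and a set $G\subseteq Q$, let
$$\rho(G)=\inf\{\|\Pi_{\mathcal R(L)}F'(x)u\|:\ x\in G,\ L\in\mathscr L,\ u\in L,\ \|u\|=1\}.\tag{9}$$

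THEOREM 2. *Let $\mathcal R$ be a nested system and let $F$ be $C^1$ on an $H$-polyhedron $Q$. If $a\neq b$ are in $Q$ and $b-a\in L\in\mathscr L$, then*
$$\|\Pi_{\mathcal R(L)}(F(b)-F(a))\|\ \ge\ \rho(D)\,\|b-a\|.\tag{10}$$
*If the minors of $\mathcal R$ are nonzero at $F'(x)$ for all $x\in Q$, then $\rho(D)>0$. In particular, the minors of a nested system force univalence.*

PROOF. Put $y=\Pi_{\mathcal R(L)}(F(b)-F(a))$ and $M=y(b-a)^T/\|b-a\|^2$. For $\tilde F(x)=F(x)-Mx$, the vector $\tilde F(b)-\tilde F(a)$ is orthogonal to $\mathcal R(L)$, and hence to $\mathcal R(L(b-a))$. By Theorem 1, condition (6) fails for $\tilde F$. So there are $x\in D$ and a unit vector $u$ such that $(F'(x)-M)u\perp\mathcal R(L(u))$. It follows that
$$\rho(D)\le\|\Pi_{\mathcal R(L(u))}F'(x)u\|=\|\Pi_{\mathcal R(L(u))}Mu\|\le\|y\|/\|b-a\|,$$
which is (10). If the minors do not vanish, then $\rho(D)>0$ by compactness. Taking $L=\mathbb R^n$ gives $F(a)\ne F(b)$. □

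**4. Maps that are not univalent.** We turn to the converse. The maps constructed below send a segment to a closed curve. The velocity along the curve is a fixed vector plus a multiple, of either sign, of a slightly varying vector $v$. These multiples close the curve, and the rest of the Jacobian is arranged so that none of the given minors detects them to leading order.

THEOREM 3. *Let $\mathscr M$ be a finite set of minors. Suppose that one of the following holds.*

(A) *Some $K\in\mathscr L$ is not the column space of any member of $\mathscr M$.*

(B) *There are $K\subset L$ in $\mathscr L$, with $\dim L=\dim K+1$, each of which is the column space of exactly one member of $\mathscr M$. These members $(K,S')$ and $(L,S)$ satisfy $S'\not\subseteq S$.*

*Then there exist a real analytic map $F:\mathbb R^n\to\mathbb R^n$ and an $H$-polytope $Q$ such that every member of $\mathscr M$ is nonzero at $F'(x)$ for all $x\in Q$, and $F$ is not one-to-one on $Q$.*

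We treat the two cases together. We make the following choices, using the fact that a vector space is not a finite union of proper subspaces.

- Choose $0\ne u\in K$ so that every column space of $\mathscr M$ containing $u$ contains $K$.
- In case (B), choose $e\in L\setminus K$ and vectors $s,z$ with $s^Tu=1$, $s^Te=0$, $z\perp K$ and $z^Te=1$. Put $\mathscr C=S^\perp$.
- In case (A), put $L=K$, $e=z=0$ and $\mathscr C=\{0\}$, and choose $s$ with $s^Tu=1$.
- In both cases, choose $\zeta\perp L$ that is not orthogonal to any column space $T\not\subseteq L$ of $\mathscr M$.

Let $\omega=(A,W,c,v)$ range over the vector space defined by
$$A,W\in\mathbb R^{n\times n},\qquad Au=Ae=0,\qquad c\in\mathscr C,\qquad v\in\mathbb R^n.$$
For real $t,\lambda,\mu$, put
$$J(\omega,t,\lambda,\mu)=A+c(z-t^2s)^T+t^3W+v(t^2z+t^3\lambda s+\mu\zeta)^T.\tag{11}$$

LEMMA 3. *For every $(T,P)\in\mathscr M$ there exist an integer $k\geq0$, a nonzero polynomial $g(\omega)$, and polynomials $r,r'$ such that*
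$$\det(P^TJT)=\begin{cases}t^k\,[\,g(\omega)+t\,r(\omega,t,\lambda)\,]&\text{if }T\subseteq L,\\[2pt] \mu\,t^k\,[\,g(\omega)+t\,r(\omega,t)\,]+r'(\omega,t,\lambda)&\text{if }T\not\subseteq L.\end{cases}\tag{12}$$

PROOF. First let $T\not\subseteq L$, and put $N=P^T(A+c(z-t^2s)^T+t^3W)T$. By the formula for the determinant of a rank-one update, $\det(P^TJT)$ is affine in $\mu$. The coefficient of $\mu$ is
$$(T^T\zeta)^T(\operatorname{adj}N)\,P^Tv,$$
which does not involve $\lambda$. At $t=1$ we can choose $W$ so that $N$ is the identity, and $v$ so that $P^Tv=T^T\zeta\ne0$. So this coefficient is a nonzero polynomial in $(\omega,t)$. We take $t^kg(\omega)$ to be its lowest term in $t$.

Now let $T\subseteq L$. Then the determinant does not involve $\mu$. We must show that it is a nonzero polynomial whose lowest term in $t$ does not involve $\lambda$. If $u\in T$, then $K\subseteq T\subseteq L$, so we are in case (B) and $T$ is $K$ or $L$. This leaves three possibilities.

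*Case 1: $u\notin T$.* The terms of degree at most two in $t$ do not involve $\lambda$, so it is enough to show that they are not all zero. When $c=0$, $W=0$ and $\lambda=0$, the determinant is
$$\det\big(P^T(A+t^2vz^T)T\big),$$
which has degree at most two in $t$. Every matrix $M$ with $Mu=0$ has the form $A+vz^T$: take $v=Me$ and $A=M-vz^T$. Since $u\notin T$, one such matrix has $\det(P^TMT)\ne0$. So the displayed polynomial is not zero.

For the other two cases, let $u,u_2,\dots,u_j$ be a basis of $K$. The vectors $Au_2,\dots,Au_j$ can be prescribed freely. From (11),
$$Ju=-t^2c+t^3(Wu+\lambda v),\qquad Je=c+t^2v+t^3We,\qquad Ju_i=Au_i+O(t^2).$$

*Case 2: $(T,P)=(K,S')$.* In the chosen basis,
$$\det(P^TJT)=-t^2\det\big(P^T[\,c,Au_2,\dots,Au_j\,]\big)+O(t^3).$$
Since $S'\not\subseteq S$, some $c\in S^\perp$ has $P^Tc\ne0$. So the coefficient of $t^2$ is a nonzero polynomial in $\omega$.

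*Case 3: $(T,P)=(L,S)$.* Here $P^Tc=0$. In the basis $u,e,u_2,\dots,u_j$,
$$\det(P^TJT)=t^5\det\big(P^T[\,Wu+\lambda v,\ v,\ Au_2,\dots,Au_j\,]\big)+O(t^6).$$
A column operation removes $\lambda v$. The remaining columns can be prescribed freely, so the coefficient of $t^5$ is a nonzero polynomial in $\omega$. □

PROOF OF THEOREM 3. Choose $\omega_0=(A,W,c,v_0)$ at which none of the finitely many polynomials $g$ vanishes. Let $\Omega$ be a closed ball about $\omega_0$ on which none vanishes. Put
$$v(\sigma)=v_0+\delta\,(\sin\sigma,\sin2\sigma,\dots,\sin n\sigma)^T,$$
with $\delta>0$ so small that $(A,W,c,v(\sigma))$ always lies in the concentric ball of half the radius. The components of $v(\sigma)$ are linearly independent functions on $[0,1]$. Hence
$$\Gamma=\int_0^1v(\sigma)v(\sigma)^T\,d\sigma$$
is invertible.

For $0<t\le1$, define
$$b=u+t^2e,\qquad y=-Wb-t\,(z^Te)\,v(1),\qquad\lambda(\sigma)=v(\sigma)^T\Gamma^{-1}y.$$
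Then $\int_0^1\lambda(\sigma)v(\sigma)\,d\sigma=y$. Also, $|\lambda(\sigma)|\le\Lambda$ for a constant $\Lambda$ independent of $\sigma$ and $t$. Let
$$F(x)=\big(A+c(z-t^2s)^T+t^3W\big)x+t^3\int_0^{s^Tx}\lambda(\sigma)v(\sigma)\,d\sigma+\big((t^2z+\mu\zeta)^Tx\big)\,v(s^Tx).\tag{13}$$
Clearly $F(0)=0$. We have $Ab=0$, $c(z-t^2s)^Tb=0$, $s^Tb=1$, $z^Tb=t^2z^Te$ and $\zeta^Tb=0$. Therefore
$$F(b)=t^3Wb+t^3y+t^4(z^Te)\,v(1)=0.$$

For $\eta\ge0$, let
$$Q_\eta=\{x:\ |h^Tx|\le|h^Tb|+\eta\text{ for all }h\in H\}.$$
These compact sets contain the distinct points $0$ and $b$, and they are $H$-polytopes when $\eta>0$. It remains to choose $t$, $\mu$ and $\eta$, in this order.

Since $b$ lies in the flat $L$, we have $Q_0\subseteq L$. Since $K$ is a flat and $z\perp K$, the vector $z$ is a linear combination of those $h\in H$ that are orthogonal to $K$. For such $h$, $|h^Tb|=t^2|h^Te|$. It follows that $|z^Tx|\le\kappa t^2$ on $Q_0$, with $\kappa$ independent of $t$.

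Let $x\in Q_0$ and $\sigma=s^Tx$. Differentiating (13) and using $\zeta^Tx=0$, we get
$$F'(x)=J(\omega_x,t,\lambda(\sigma),\mu),\qquad\omega_x=\big(A,\ W+t^{-1}(z^Tx)\,v'(\sigma)s^T,\ c,\ v(\sigma)\big).$$
The correction to $W$ is $O(t)$, uniformly on $Q_0$, and does not depend on $\mu$.

Fix $t>0$ so small that $\omega_x\in\Omega$ for all $x\in Q_0$, and that the square brackets in (12) are bounded away from zero for $\omega\in\Omega$ and $|\lambda|\le\Lambda$. Then the members of $\mathscr M$ with $T\subseteq L$ are nonzero on $Q_0$, whatever $\mu$ is. Since the terms $r'$ are bounded, the other members are also nonzero on $Q_0$ when $\mu$ is large. Fix such a $\mu$.

The open set on which all members of $\mathscr M$ are nonzero contains $Q_0$. By compactness it contains $Q_\eta$ for some $\eta>0$. Take $Q=Q_\eta$. □

**5. A characterization of the smallest sets of minors.** We can now state the main result.

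THEOREM 4. *Let $H$ be a finite set of nonzero vectors spanning $\mathbb R^n$, and let $\mathscr M$ be a finite set of minors. If $\mathscr M$ forces univalence, then every nonzero flat is the column space of a member of $\mathscr M$, so that $|\mathscr M|\ge|\mathscr L|$. When $|\mathscr M|=|\mathscr L|$, the following are equivalent.*

(a) *$\mathscr M$ forces univalence of $C^1$ maps on all $H$-polyhedra.*

(b) *$\mathscr M$ forces univalence of real analytic maps on all $H$-polytopes.*

(c) *$\mathscr M$ is the set of minors of a nested system.*

PROOF. The first assertion follows from case (A) of Theorem 3. The implication (c) ⇒ (a) is Theorem 2, and (a) ⇒ (b) is clear.

Assume (b). By case (A) and the equality $|\mathscr M|=|\mathscr L|$, the set $\mathscr M$ consists of the minors of a system $\mathcal R$. By case (B), condition (1) holds when $\dim L=\dim K+1$. For any flats $K\subsetneq L$, some $h\in H$ is orthogonal to $K$ but not to $L$. Then $L\cap h^\perp$ is a flat of codimension one in $L$ that contains $K$. Induction on $\dim L-\dim K$ gives (1) in general. □

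COROLLARY 1. *A set of ordinary minors that forces univalence on rectangles in $\mathbb R^n$ uses each of the $2^n-1$ nonempty sets of columns. Suppose that one minor is chosen for each column set $I$, with row set $r(I)$. These minors force univalence on rectangles if and only if $I\subseteq I'$ implies $r(I)\subseteq r(I')$.*

PROOF. Apply Theorem 4 with $H$ the standard basis. □

REMARKS. (1) The choice $r(I)=I$ gives the principal minors. For $C^1$ maps, this covers the classes of Gale and Nikaido, Inada, and Olech, Parthasarathy and Ravindran, the matrices of every exact order, and all other sign patterns. None of the principal minors can be omitted.

(2) The choice $r(I)=\{1,\dots,|I|\}$ also works. Thus Samuelson's condition becomes sufficient on rectangles when it is required for every ordering of the variables, with the ordering of the equations fixed. Again, none of these minors can be omitted.

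(3) Let $n=3$, and arrange the proper column sets in the hexagon $1,12,2,23,3,13$. Label each single column by its row, and each pair of columns by its omitted row. The choice is nested exactly when neighbors have different labels. So exactly $66$ of the $729$ choices force univalence. Only six of them are principal minors after a permutation of the rows.

(4) Nested systems need not be limits of systems of principal minors, even if a linear change of coordinates in the range is allowed. For rectangles in $\mathbb R^4$, the systems obtained by such changes are determined by four independent lines. They form a semialgebraic set of dimension $12$, whose frontier has smaller dimension. Now assign one plane to all pairs of columns, lines in that plane to the four single columns, and hyperplanes containing it to the four triples. These nested systems form a disjoint family of dimension $4+4+4=12$, so most of them are not limits. This phenomenon is familiar for spaces of tetrahedra (cf. Babson, Gunnells and Scott 2002).

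(5) If $H$ consists of the $n+1$ facet normals of a simplex, with $n\geq2$, then the nonzero flats correspond to the subsets of $H$ with at most $n-1$ elements. The least number of minors that force univalence on all $H$-polyhedra is then $2^{n+1}-n-2$.

**6. The number of solutions of a nonlinear complementarity problem.** Let $Q$ be a closed $H$-polyhedron and let $q\in\mathbb R^n$. Denote by $\mathrm{SOL}(F,q)$ the set of $x\in Q$ such that
$$(F(x)+q)^T(y-x)\ge0\qquad\text{for all }y\in Q.$$
For $Q=\mathbb R^n_+$ this is the nonlinear complementarity problem. In the linear case, a nondegenerate matrix yields finitely many solutions for every $q$ (Murty 1972), and the counts in Gowda 1993 rest on this fact. Theorem 2 extends it to nonlinear maps on arbitrary polyhedra.

COROLLARY 2. *Let $F$ be $C^1$ on a closed $H$-polyhedron $Q$. Suppose that the minor $(L,L)$ is nonzero at $F'(x)$ for all $L\in\mathscr L$ and $x\in Q$.*

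(a) *For every $q$, the relative interior of each face of $Q$ contains at most one point of $\mathrm{SOL}(F,q)$.*

(b) *If $x\in\mathrm{SOL}(F,q)$ and $x'\in\mathrm{SOL}(F,q')$ lie in the relative interior of the same face, then*
$$\rho(Q)\,\|x-x'\|\le\|q-q'\|,$$
*where $\rho$ is given by (9) with $\mathcal R(L)=L$.*

PROOF. Let $x\ne x'$ be as in (b). The subspace $L$ parallel to the face is a nonzero flat, and both $F(x)+q$ and $F(x')+q'$ are orthogonal to it. Hence
$$\|\Pi_L(F(x)-F(x'))\|\le\|q-q'\|.$$
Apply (10) to the pair $x,x'$. Since $\rho(D)\ge\rho(Q)$, we obtain (b). Since $\rho(D)>0$, we cannot have $q=q'$, which gives (a). □

**7. Concluding remarks and open problems.** We have characterized the sets of minors of least cardinality that force univalence on all polyhedra with given normals. The answer depends only on inclusions among subspaces, and not on signs. The larger sets that force univalence remain to be characterized. For them, Theorem 2 gives a sufficient condition and Theorem 3 gives necessary ones.

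In Theorem 3 the polytope is part of the construction. For rectangles and ordinary minors this is no restriction, because the coordinates can be rescaled and translated. We do not know the least number of minors needed on a single fixed polytope of general shape.

Finally, Gale and Nikaido proved univalence on open rectangles when the determinant is positive and the other principal minors are only nonnegative. Is a $C^1$ map on an open $H$-polyhedron one-to-one if its Jacobian is nonsingular and no minor of a given nested system changes sign? The separation argument in Lemma 2 needs strict inequalities, so our proof does not decide this.
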